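\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ssc}{S_{\mathrm{sc}}}
\newcommand{\Asc}{A^{\mathrm{sc}}}

\title{Coarse-to-Fine Concept Geometry Follows from\\ One Reflection at the Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Nava and Wyart on the spectrum of a decaying distance kernel on a binary tree: the eigenvectors are adapted to the branches, and the dominant splits are ordered from coarse to fine. Removing the root leaves two copies of a smaller tree. Subtracting the kernel between the copies from the kernel within a copy gives a \emph{reflected kernel}, whose entries are positive by the triangle inequality. One induction then block-diagonalizes the matrix, and one positivity lemma, applied to the kernel and to its reflection, gives the signs and the order of the leading modes. The case analysis, dimension count and enumeration of node pairs in the original proof are not needed. The argument also makes the ordering strict and extends it to trees whose branching number varies with depth.
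\end{abstract}

\begin{figure}[!htbp]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[gray] (-3,0)--(-2,1)--(0,2)--(2,1)--(3,0);
\draw[gray] (2,1)--(1,0);
\draw[blue,very thick] (-3,0)--(-2,1)--(-1,0);
\draw[red,very thick,dashed] (-3.1,0.1)--(-2.08,1.13)--(0,2.16)--(2.08,1.13)--(3.1,0.1);
\foreach \x/\y in {0/2,-2/1,2/1,-3/0,-1/0,1/0,3/0} \fill (\x,\y) circle (2pt);
\node[above] at (0,2.2) {root};
\node[below] at (-3,-0.05) {$0x$};
\node[below] at (-1,-0.05) {$0y$};
\node[below] at (3,-0.05) {$1y$};
\end{tikzpicture}
\caption{\textbf{Reflection increases distance.} A node $0x$ is closer to any node $0y$ of its own branch (solid) than to the mirror image $1y$ (dashed).}
\label{fig:reflection}
\end{figure}

\section{Introduction}

Word embeddings reflect taxonomies: one principal direction separates plants from animals, and later ones distinguish among plants or among animals. Park et al.~\cite{park} relate hierarchical geometry in language models to the operations that concept vectors should support. Nava and Wyart~\cite{nw} derive it from word statistics. In their model, words occupy all the nodes of a binary tree, and normalized co-occurrence is a positive, decreasing function of tree distance. Their main result \cite[Theorems~1 and~2]{nw} says that this matrix is block diagonal in a Haar basis, that each block has a leading eigenvector with positive coefficients, and that the blocks of finer splits are nested in those of coarser splits. They call the resulting picture \emph{hierarchical splitting geometry}.

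Their proof has four stages before any eigenvalue is compared. It checks orthogonality of the Haar modes case by case and counts them. It proves invariance of the blocks using tree automorphisms. It computes each wavelet block by counting pairs of nodes according to the depth of their lowest common ancestor. Finally, it sums the coefficients of the resulting formula to show that the positive terms outweigh the negative one.

Our contribution is to replace these stages with one cut at the root. Both the Haar basis and the matrix are assembled from two copies of their counterparts on a smaller tree, so the decomposition follows by induction. The wavelet block created at each step comes from the difference between the kernel at a node and the kernel at its mirror image. This difference is positive for each pair of nodes (Figure~\ref{fig:reflection}), so no sum has to be evaluated. Three of the four assertions of the ordering theorem then become instances of the same lemma.

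\section{Related work}

\textbf{Co-occurrence and hierarchy.} The spectral description of word2vec is due to Levy and Goldberg~\cite{levy} and, for the matrix used here, to Karkada et al.~\cite{karkada}. We take the model, the basis and the statements from \cite{nw}, whose proof is the only earlier one we know. Storan, Tolias and Miolane \cite[Appendix~D.5]{storan} use a Gelfand pair to treat a variant in which only the leaves carry words. Garnier-Brun, Kulka and Lucibello~\cite{garnier} diagonalize a leaf covariance by recursion on the depth, which is also our strategy. On the leaves alone, each Haar wavelet is already an eigenvector, so the questions of signs within a block and of nesting do not arise.

\textbf{Spectra of symmetric trees.} Decompositions into level-constant and branch-antisymmetric vectors are well known for nearest-neighbor operators. See Allard and Froese~\cite{allard}, Rojo~\cite{rojo}, Chen and Jost~\cite{chen}, and Nestoridi and Nguyen~\cite{nestoridi}. Nested blocks already occur in Rojo's description of the Laplacian spectrum.

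\textbf{Reflection and positivity.} Our tools are classical. The reduction of a matrix with a mirror symmetry to a sum block and a difference block appears in Cantoni and Butler~\cite{cantoni}, and for graph automorphisms in Barrett, Francis and Webb~\cite{barrett}. Subtracting the kernel at a mirror point is the method of images. Lemma~\ref{lem:perron} is the symmetric case of Perron's theorem, together with the familiar fact that the top eigenvalue lies in the symmetric block (compare \cite[Proposition~4.3]{francis}). Nava and Wyart also conclude with Perron's theorem and Cauchy interlacing. The simplification lies in the steps that precede them.

\section{Theory}

\subsection{From co-occurrence to a kernel on binary strings}

Let $T_L$ be the tree of binary strings of length at most $L$. Its root is the empty string $\varnothing$, and the children of $u$ are $u0$ and $u1$. A node $u$ has depth $|u|$ and height $h(u)=L-|u|$, and is internal if $h(u)\ge1$.

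In the noiseless model of \cite{nw}, the ratio $R_{xy}=P_{xy}/(P_xP_y)$ of co-occurrence to unigram probabilities is determined by $\dist(x,y)$. Hence so is the normalized co-occurrence $M^\star_{xy}=2(R_{xy}-1)/(R_{xy}+1)$. To display the depth of the tree we write $M_L$ for $M^\star$:
\[
(M_L)_{xy}=f(\dist(x,y)),\qquad x,y\in T_L .
\]
Here $f$ is any real function on the nonnegative integers, and $M_L$ need not be positive semidefinite. For the ordering theorem we make the same hypothesis as \cite{nw}.

\begin{assumption}[Positivity and decay]
\label{ass:decay}
$f(d)>f(d+1)>0$ for all $d\ge0$.
\end{assumption}

\subsection{Spectral decomposition by reflection}

\textbf{Observation:} The split at the root is governed by the level-constant modes of a second positive kernel, on a tree with one level fewer.

\paragraph{Haar modes.}
With $e_x$ the indicator of the node $x$, the \emph{scaling modes} and \emph{wavelet modes} are
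\begin{equation}
\label{eq:haar}
\phi_\ell=2^{-\ell/2}\sum_{|x|=\ell}e_x\quad(0\le\ell\le L),
\qquad
\psi_{u,r}=2^{-r/2}\sum_{|x|=r-1}(e_{u0x}-e_{u1x})\quad(1\le r\le h(u)).
\end{equation}
The $\phi_\ell$ span the \emph{scaling space} $\Ssc$ of vectors that are constant on each level. For an internal node $u$, the $\psi_{u,r}$ span the \emph{split space} $S^u$.

\paragraph{Cutting at the root.}
For $L\ge1$, list the nodes of $T_L$ as the root, then the strings $0x$, then the strings $1x$, with $x\in T_{L-1}$. Distances within a branch are those of $T_{L-1}$, and a path between the branches passes through the root. Therefore
\begin{equation}
\label{eq:cut}
M_L=
\begin{pmatrix}
f(0)&p^\top&p^\top\\
p&M_{L-1}&C_{L-1}\\
p&C_{L-1}&M_{L-1}
\end{pmatrix},
\qquad
p_x=f(|x|+1),\quad (C_{L-1})_{xy}=f(|x|+|y|+2).
\end{equation}
The \emph{reflected kernel} on $T_n$ is $B_n=M_n-C_n$. Its entries do not depend on $n$:
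\begin{equation}
\label{eq:B}
(B_n)_{xy}=f(\dist(x,y))-f(|x|+|y|+2).
\end{equation}

\begin{theorem}[Hierarchy-aligned eigenvectors; {\cite[Theorem~1]{nw}}]
\label{thm:structure}
For every $f$ and $L$, the modes \eqref{eq:haar} form an orthonormal basis of $\R^{T_L}$, and $M_L$ preserves $\Ssc$ and each $S^u$. Its block on $S^u$ depends only on $h=h(u)$ and is given by
\begin{equation}
\label{eq:block}
A^{(h)}_{r,s}=\phi_{r-1}^\top B_{h-1}\,\phi_{s-1},\qquad 1\le r,s\le h,
\end{equation}
where the scaling modes are taken on $T_{h-1}$. Hence $M_L$ has an orthonormal eigenbasis consisting of vectors
\[
v^{\mathrm{sc}}_k=\sum_{\ell=0}^{L}c_{\ell,k}\,\phi_\ell
\qquad\text{and}\qquad
v^{(u)}_k=\sum_{r=1}^{h}a^{(h)}_{r,k}\,\psi_{u,r}.
\]
\end{theorem}

\paragraph{Example.}
Evaluating \eqref{eq:block} on $T_0$ and $T_1$ gives
\[
A^{(1)}=\bigl(f(0)-f(2)\bigr),
\qquad
A^{(2)}=
\begin{pmatrix}
f(0)-f(2)&\sqrt2\,\bigl(f(1)-f(3)\bigr)\\
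\sqrt2\,\bigl(f(1)-f(3)\bigr)&f(0)+f(2)-2f(4)
\end{pmatrix}.
\]

\paragraph{Ordering of eigenvalues.}
Let $\Asc$ be the block of $M_L$ on $\Ssc$. Number the eigenvalues $\lambda^{\mathrm{sc}}_k$ of $\Asc$ and $\lambda^{(h)}_k$ of $A^{(h)}$ in decreasing order, and number the eigenvectors to match. The next statement is \cite[Theorem~2]{nw}, with the weak inequalities of its last item made strict.

\begin{theorem}[Coarse-to-fine spectral ordering]
\label{thm:ordering}
Suppose that Assumption~\ref{ass:decay} holds.
\begin{enumerate}
\item The top eigenvalue of $M_L$ is simple and equals $\lambda^{\mathrm{sc}}_1$, and one can take $c_{\ell,1}>0$ for every $\ell$.
\item For each $h\ge1$, the top eigenvalue of $A^{(h)}$ is simple, and one can take $a^{(h)}_{r,1}>0$ for every $r$.
\item For each $h\ge1$, deleting the last row and column of $A^{(h+1)}$ leaves $A^{(h)}$, and
\[
\lambda^{(h+1)}_k\ge\lambda^{(h)}_k\ge\lambda^{(h+1)}_{k+1},\qquad 1\le k\le h.
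\]
\item Coarser splits have larger leading eigenvalues: $\lambda^{(L)}_1>\lambda^{(L-1)}_1>\dots>\lambda^{(1)}_1$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Passing from $M_{h-1}$ to $B_{h-1}$ keeps the entries positive and leaves the wavelet blocks $A^{(1)},\dots,A^{(h-1)}$ unchanged. It replaces the scaling block by $A^{(h)}$. Items~2 and~4 are therefore item~1 for the reflected kernel: a split dominates the splits below it for the same reason that the first scaling mode dominates all splits. Appendix~\ref{app:proofs} contains the complete proofs, and Appendix~\ref{app:general} treats other branching numbers.

\subsection{Exponential decay}

Nava and Wyart also use their closed formulas to obtain a rank-one relation for $f(d)=\alpha e^{-\beta d}$ with $\alpha,\beta>0$. This too can be read from \eqref{eq:cut}. Here $C_{L-1}=pp^\top/\alpha$. Put $q_r=2^{r/2}e^{-\beta r}$ for $0\le r\le L$. Then $\Asc_{0,0}=\alpha$ and, for $r,s\ge1$,
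\[
\Asc_{0,r}=\sqrt2\,p^\top\phi_{r-1}=\alpha q_r,
\qquad
\Asc_{r,s}=\phi_{r-1}^\top(B_{L-1}+2C_{L-1})\phi_{s-1}=A^{(L)}_{r,s}+\alpha q_rq_s .
\]
This is their identity $\Asc=(0\oplus A^{(L)})+\alpha qq^\top$.

\section{Limitations}

Like the original theorems, ours concern the noiseless model and require sibling subtrees to be isomorphic. They order the leading eigenvalues of the blocks but do not give a total order on the spectrum. We do not revisit the experiments of \cite{nw} on word2vec and language models.

\section{Conclusion}

Hierarchical splitting geometry rests on two properties of a tree. The distance between nodes in different branches depends only on their depths, which gives the block decomposition. Moving one of two nodes in the same branch to its mirror image increases their distance, which gives the signs and the strict ordering.

\appendix

\section{Proofs for the spectral theory}
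\label{app:proofs}

\paragraph{Proof map.}
Appendix~\ref{app:structure} proves Theorem~\ref{thm:structure} by induction from \eqref{eq:cut}, and Appendix~\ref{app:ordering} deduces Theorem~\ref{thm:ordering}. Apart from the spectral theorem, we quote only Cauchy interlacing \cite[Section~4.3]{horn}: if a real symmetric matrix has eigenvalues $\mu_1\ge\dots\ge\mu_{n+1}$, and deleting its last row and column leaves eigenvalues $\nu_1\ge\dots\ge\nu_n$, then $\mu_k\ge\nu_k\ge\mu_{k+1}$ for $1\le k\le n$.

\paragraph{Assumption map.}
Each conclusion needs only the hypothesis listed beside it.

\begin{center}
\small
\begin{tabularx}{0.92\linewidth}{@{}Xl@{}}
\toprule
Conclusion & Hypothesis on $f$\\
\midrule
Theorem~\ref{thm:structure} & none\\
Theorem~\ref{thm:ordering}, item 1 & positive\\
Theorem~\ref{thm:ordering}, items 2 and 4 & strictly decreasing\\
Theorem~\ref{thm:ordering}, item 3, and hence item 4 with weak inequalities & none\\
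\bottomrule
\end{tabularx}
\end{center}

\subsection{Proof of Theorem~\ref{thm:structure}: induction at the root}
\label{app:structure}

\begin{proof}
The case $L=0$ is trivial. Let $L\ge1$, and mark the modes and spaces of $T_{L-1}$ with a prime. In the coordinates of \eqref{eq:cut}, the definitions \eqref{eq:haar} read
\begin{gather*}
\phi_0=(1,0,0),\qquad
\phi_r=\tfrac1{\sqrt2}(0,\phi'_{r-1},\phi'_{r-1}),\qquad
\psi_{\varnothing,r}=\tfrac1{\sqrt2}(0,\phi'_{r-1},-\phi'_{r-1}),\\
\psi_{0u,r}=(0,\psi'_{u,r},0),\qquad
\psi_{1u,r}=(0,0,\psi'_{u,r}).
\end{gather*}
By induction, $(1,0,0)$ and a copy of the primed modes on each branch form an orthonormal basis. The list above replaces the two copies of each $\phi'_{r-1}$ by their normalized sum and difference, so it is also an orthonormal basis.

The vector $p$ and all rows and columns of $C_{L-1}$ are constant on levels, that is, they lie in $\Ssc'$. Thus, for every wavelet $\psi'$,
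\begin{equation}
\label{eq:kill}
p^\top\psi'=0,\qquad C_{L-1}\psi'=0,\qquad \operatorname{range}C_{L-1}\subseteq\Ssc'.
\end{equation}

\emph{Splits below the root.} By \eqref{eq:cut} and \eqref{eq:kill},
\[
M_L(0,\psi',0)=(0,M_{L-1}\psi',0),
\]
and likewise on the other branch. So $S^{0u}$ and $S^{1u}$ are invariant and inherit the block of the node $u$ of $T_{L-1}$, which has the same height.

\emph{The split at the root.} By \eqref{eq:cut}, for every $g$,
\[
M_L(0,g,-g)=(0,B_{L-1}g,-B_{L-1}g).
\]
By induction and \eqref{eq:kill}, $B_{L-1}=M_{L-1}-C_{L-1}$ preserves $\Ssc'$. Taking $g=\phi'_{s-1}$ shows that $S^\varnothing$ is invariant, with block \eqref{eq:block} for $h=L$.

Finally, $\Ssc$ is the orthogonal complement of the split spaces, so the symmetric matrix $M_L$ preserves it too. Diagonalizing each block gives the eigenbasis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ordering}: one lemma for two kernels}
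\label{app:ordering}

\begin{lemma}[Leading mode of a positive kernel]
\label{lem:perron}
Let $K$ be a symmetric matrix with positive entries, indexed by a finite rooted tree, that preserves the space $\Ssc$ of level-constant vectors. Then its top eigenvalue is simple and has an eigenvector in $\Ssc$ with positive entries.
\end{lemma}

\begin{proof}
A unit eigenvector $v$ for the top eigenvalue $\lambda$ maximizes $v^\top Kv$ on the unit sphere. If $v$ had entries of both signs, taking absolute values would increase this quantity. So $v\ge0$ up to sign, and then $\lambda v=Kv>0$ forces $v>0$. Two such vectors cannot be orthogonal, so $\lambda$ is simple. The orthogonal projection $P$ onto the invariant space $\Ssc$ commutes with $K$ and averages over each level. Hence $Pv$ is the required eigenvector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordering}]
\emph{Item 1.} Apply Lemma~\ref{lem:perron} to $M_L$.

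\emph{Items 2 and 4.} Since $\dist(x,y)\le|x|+|y|$ and $f$ is strictly decreasing, all entries \eqref{eq:B} of $B_{h-1}$ are positive. By Theorem~\ref{thm:structure} and \eqref{eq:kill}, $B_{h-1}$ preserves the scaling space of $T_{h-1}$, where its block is $A^{(h)}$, and agrees with $M_{h-1}$ on every split space. By Lemma~\ref{lem:perron}, its top eigenvalue is simple, equals $\lambda^{(h)}_1$, and has an eigenvector $\sum_r a^{(h)}_{r,1}\phi_{r-1}$ with positive coefficients. This is item~2. For $h\ge2$, the number $\lambda^{(h-1)}_1$ is an eigenvalue of $B_{h-1}$ on the split space at the root of $T_{h-1}$, so it is strictly smaller. This is item~4.

\emph{Item 3.} By \eqref{eq:B}, the right side of \eqref{eq:block} is the same for all $h\ge\max(r,s)$. So the blocks are nested, and Cauchy interlacing gives the inequalities.
\end{proof}

\section{Extension to more general trees}
\label{app:general}

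Let $T$ have depth $L$, and let every node of depth $d<L$ have $b_d\ge2$ children. For these spherically symmetric trees, \cite[Appendix~B]{nw} proves the block decomposition using Schur's lemma, and derives the ordering from nesting when all $b_d$ are equal. Our proof of the ordering does not use nesting, so it needs no such restriction.

As before, $\phi_\ell$ is the normalized indicator of level $\ell$, and these modes span $\Ssc$. Let $S^u$ consist of the vectors supported strictly below $u$ that are level-constant on each child subtree of $u$ and sum to zero on every level. Set
\[
A^{[d]}_{r,s}=\phi_{r-1}^\top B\,\phi_{s-1},\qquad 1\le r,s\le L-d,
\]
where the modes and the reflected kernel \eqref{eq:B} are formed on the subtree rooted at a node of depth $d+1$, with depths measured from that node.

\begin{theorem}[Ordering for spherically symmetric trees]
The space $\R^T$ is the orthogonal sum of $\Ssc$ and the $S^u$. The matrix $M_{xy}=f(\dist(x,y))$ preserves each summand and acts on $S^u$ as $I_{b_d-1}\otimes A^{[d]}$, where $d=|u|$. Under Assumption~\ref{ass:decay}, its scaling block $\Asc$ and every $A^{[d]}$ have a positive leading eigenvector, and their top eigenvalues satisfy
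\[
\lambda^{\mathrm{sc}}_1>\lambda^{[0]}_1>\lambda^{[1]}_1>\dots>\lambda^{[L-1]}_1 .
\]
\end{theorem}

\begin{proof}
We induct on $L$, the case $L=0$ being trivial. Removing the root leaves $b_0$ copies of a tree $T'$ with kernel $M'$. Define $p$, $C$ and $B=M'-C$ on $T'$ as before. For $c\in\R^{b_0}$ and $g\in\R^{T'}$, let $c\otimes g$ vanish at the root and equal $c_ig$ on the $i$th branch. Then
\[
\Ssc=\R e_\varnothing\oplus(\mathbf 1\otimes\Ssc'),\qquad
S^\varnothing=\mathbf 1^\perp\otimes\Ssc',\qquad
S^{iu}=e_i\otimes(S^u)',
\]
which gives the orthogonal decomposition. The analogue of \eqref{eq:cut} is
\[
M(c\otimes g)=c\otimes Bg+(\mathbf 1^\top c)\bigl[(p^\top g)\,e_\varnothing+\mathbf 1\otimes Cg\bigr].
\]
As in \eqref{eq:kill}, $p$ and the rows and columns of $C$ lie in $\Ssc'$. So the last term vanishes if $c\perp\mathbf 1$ or $g\perp\Ssc'$. Moreover, $B$ preserves $\Ssc'$, with block $A^{[0]}$, and agrees with $M'$ on each $(S^u)'$. Hence every split space is invariant with the stated block, and their orthogonal complement $\Ssc$ is invariant too.

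Under Assumption~\ref{ass:decay}, both $M$ and $B$ have positive entries. Lemma~\ref{lem:perron} for $M$ gives the positive eigenvector of $\Asc$ and $\lambda^{\mathrm{sc}}_1>\lambda^{[0]}_1$. For $B$ it gives the positive eigenvector of $A^{[0]}$ and, if $L\ge2$, $\lambda^{[0]}_1>\lambda^{[1]}_1$. The remaining assertions hold by induction.
\end{proof}

When all $b_d$ are equal, the entries $A^{[d]}_{r,s}$ do not depend on $d$, so nesting and interlacing follow as in the binary case. Otherwise nesting can fail, since $A^{[d]}_{1,2}=\sqrt{b_{d+1}}\,\bigl(f(1)-f(3)\bigr)$ for $d\le L-2$.

\end{document}
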